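\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Dimension-free polystar approximation]{Dimension-free polystar approximation of intersection bodies of convex bodies}
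\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the intersection body of a convex body in approximately isotropic position lies within a factor $1\pm\varepsilon$ of a polystar body of degree $O(\varepsilon^{-2}\log\frac1\varepsilon)$, independently of the dimension. Degree $c/\varepsilon$ is necessary, and in high dimension spherical convolution with a filter independent of the body needs degree $\exp(c/\sqrt{\varepsilon})$. For fixed $\varepsilon$, an approximation is obtained from random points of the body by a semidefinite program of size polynomial in the dimension. Our main tool is a decomposition of an isotropic log-concave random vector into two dependent Gaussian vectors with covariance $O(\log\frac1\delta)\Id$ and a remainder with covariance at most $\delta^2\Id$. The order $\log\frac1\delta$ is optimal.
\end{abstract}

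\maketitle

\section{Introduction}

Let $K\subseteq\RR^n$, $n\ge2$, be a convex body with the origin in its interior. The volumes of its central slices are recorded by the \emph{intersection body} $IK$, the starbody with radial function
\[
\rho_{IK}(\theta):=\vol_{n-1}(K\cap\theta^\perp),\qquad \theta\in S^{n-1}.
\]
Meroni, Miller and Velasco~\cite{MMV} call a starbody \emph{polystar} when its gauge or radial function is the restriction of a polynomial to the sphere, and \emph{polyradial} in the second case. Using spherical convolutions, they approximate a radial function with Lipschitz constant $\kappa$ up to an error $\varepsilon$ in degree of order $n\kappa/\varepsilon$. Their main application is the computation of intersection bodies and of largest slices. They observe that the cost of the method is exponential in $n$, and they point to Bourgain's slicing problem as a reason to look for one that works in higher dimension. This raises two questions:
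\begin{enumerate}
\item {\it Must the degree of a polystar approximation of $IK$ grow with the dimension?} When $K$ itself is approximated by a level set of a form, growth is unavoidable; see~\cite{Bar03} for upper bounds and~\cite{Li26} for lower bounds.
\item {\it Are convolutions the right way to construct the approximation?} For Lipschitz starbodies in a fixed dimension they are optimal up to a constant~\cite[Theorem~1.2]{MMV}.
\end{enumerate}
In this article we show that, for convex bodies in high dimension, both answers are negative.

Since $I(TK)=|\det T|\,T^{-\top}IK$ for invertible linear maps $T$, we first fix the coordinates. We call $K$ \emph{well-rounded} if its centroid is the origin and the eigenvalues of the covariance matrix of its uniform measure are within a factor $4$ of each other. Every convex body with centroid at the origin has a well-rounded linear image. Throughout, $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line.

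\begin{theorem}\label{thm:main}
Let $K\subseteq\RR^n$ be a well-rounded convex body and let $0<\varepsilon\le\frac12$. There is a polyradial body $L$ with the following properties:
\begin{enumerate}
\item ({\it Distance estimate}) $(1-\varepsilon)IK\subseteq L\subseteq(1+\varepsilon)IK$.
\item ({\it Dimension-free degree}) $\deg\rho_L\le C\varepsilon^{-2}\log(1/\varepsilon)$.
\item ({\it Sum of squares}) The polynomial $\rho_L$ is even and is a sum of squares.
\end{enumerate}
\end{theorem}

No symmetry or smoothness of $K$ is assumed. The classical estimates of Hensley~\cite{Hen80} and Fradelizi~\cite{Fra99} say that $IK$ is within a constant factor of a ball, which is the polyradial body of degree zero. Theorem~\ref{thm:main} says that degree $d$ reduces this factor to $1+O(\sqrt{\log d/d})$. Our next result describes the limits of such approximations.

\begin{theorem}\label{thm:lower}
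The following statements hold for $d\geq2$:
\begin{enumerate}
\item ({\it A power of $1/\varepsilon$ is necessary}) If $K=[-1,1]^n$, then $\|P/\rho_{IK}-1\|_\infty\ge c/d$ for every polynomial $P$ of degree at most $d$.
\item ({\it Convolutions need exponential degree}) Let $n$ be sufficiently large in terms of $d$, and let $\lambda_0,\dots,\lambda_d\in\RR$. There is a well-rounded, origin-symmetric convex body $K\subseteq\RR^n$ such that $P=\sum_{j\le d}\lambda_j(\rho_{IK})_j$ satisfies
\[
\|P/\rho_{IK}-1\|_\infty\ge \frac{c}{\log^2 d}.
\]
Here $(\rho_{IK})_j$ is the spherical harmonic component of degree $j$.
\item ({\it Convexity is necessary}) For all large $n$ there is a starbody $L\subseteq\RR^n$ whose radial function is $2$-Lipschitz with values in $[1,2^{1/(n-1)}]$, such that $\|P/\rho_{IL}-1\|_\infty\le\frac1{10}$ forces $\deg P\ge c\sqrt n$.
\end{enumerate}
\end{theorem}

We do not determine the optimal exponent of $1/\varepsilon$, which lies between $1$ and $2$.

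Part (2) locates the difficulty. If $X$ is uniform in $K$, then $\rho_{IK}(\theta)/\vol K$ is the density of $\ip X\theta$ at zero. The obvious approximant is $\EE\,u(\ip X\theta)$, where $u$ is a univariate polynomial concentrated near zero. This gives a degree independent of $n$, by the reasoning that Kalai, Klivans, Mansour and Servedio~\cite{KKMS} applied to halfspaces under log-concave measures. However, the marginals of a convex body may have exponential tails, and polynomial approximation with the weight $e^{-|t|}$ converges only logarithmically~\cite{FGR78}. To obtain a polynomial degree we remove these tails in all directions at once, by a modification of $X$ which does not depend on $\theta$. The following theorem shows that this is possible.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C_0\ge2$ with the following property. Let $X$ be a centered log-concave random vector in $\RR^n$ with $\Cov X\preceq\Id$, let $0<\delta\le\frac12$, and put $\Lambda=C_0\sqrt{\log(1/\delta)}$. Then $X$ can be coupled with two standard Gaussian vectors $G_1,G_2$, not necessarily independent, so that
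\[
X=\Lambda\,\frac{G_1+G_2}{2}+R,\qquad \EE\, RR^\top\preceq\delta^2\,\Id .
\]
The order of $\Lambda$ as $\delta\to0$ cannot be improved.
\end{theorem}

The closest predecessor of Theorem~\ref{thm:gauss} known to us is due to Eldan and Lehec~\cite{EL14}. They use Eldan's stochastic localization~\cite{Eld13} to compare norms of $X$ with norms of a Gaussian vector. Their comparison has no remainder and loses a factor which is at least $\sqrt{\log n}$. We use the same process, together with the dimension-free bound on third moments which follows from the work of Letwin~\cite{Let26} and is closely related to that of Chen and Klartag~\cite{CK26}. The new steps are a weighted moment estimate for the covariance process (Proposition~\ref{prop:moments}) and its conversion into a truncation whose error is small in \emph{every} direction (Lemma~\ref{lem:split}).

The coupling in Theorem~\ref{thm:gauss} is not explicit, but we do not need to know it in order to compute. Its relevant properties can be imposed by semidefinite constraints on a random sample from $K$. We call $K$ \emph{normalized} if its centroid is the origin and its covariance matrix lies between $\frac14\Id$ and $\Id$. Every well-rounded body has a normalized dilate.

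\begin{theorem}\label{thm:sdp}
Let $K\subseteq\RR^n$ be a normalized convex body and let $0<\varepsilon\le\frac12$. There is $d\le C\varepsilon^{-2}\log(1/\varepsilon)$ for which the following holds. From $(n/\varepsilon)^{O(d)}$ independent uniform points of $K$, Algorithm~\ref{alg:sdp} builds a semidefinite program of size $(n/\varepsilon)^{O(d)}$. With probability at least $9/10$ the program is feasible, and each of its feasible points yields a polynomial $P$ of degree at most $d$ with
\[
(1-\varepsilon)\rho_{IK}\le \vol(K)\,P\le(1+\varepsilon)\rho_{IK}\quad\text{on }S^{n-1}.
\]
\end{theorem}

Section~\ref{sec:prelim} collects the facts on log-concave measures that we need. Section~\ref{sec:approx} proves Theorems~\ref{thm:gauss}, \ref{thm:main} and~\ref{thm:lower}, in this order, and Section~\ref{sec:comp} proves Theorem~\ref{thm:sdp}. Finally, Section~\ref{sec:appl} discusses largest slices and extends the approximation to slices which do not pass through the origin.

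\section{Convex bodies and their marginals}\label{sec:prelim}

In this section we translate slices into densities and recall a bound on third moments. None of this material is new. We write $\preceq$ for the positive semidefinite order, and call a random vector \emph{isotropic} if it is centered with covariance $\Id$.

\subsection{Slices as densities}
Let $K$ be normalized and let $X$ be uniform in $K$. For $\theta\in S^{n-1}$ the density of $\ip X\theta$ is
\[
f_\theta(t)=\frac{\vol_{n-1}(K\cap(\theta^\perp+t\theta))}{\vol K}.
\]
It is log-concave, has mean zero and has variance in $[\frac14,1]$. Standard estimates for such densities \cite[Section~5]{LV07} give
\begin{equation}\label{eq:onedim}
f_\theta(t)\le Ce^{-c|t|}\ \text{ on }\RR,\qquad f_\theta\ge c\ \text{ on }[-c,c].
\end{equation}
The concave function $\log f_\theta$ is therefore bounded on $[-c,c]$, and so it is $C$-Lipschitz on $[-c/2,c/2]$. Since $f_\theta$ is bounded, we obtain
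\begin{equation}\label{eq:lip}
|f_\theta(t)-f_\theta(0)|\le C|t|\qquad\text{for all }t\in\RR .
\end{equation}

\subsection{Third moments}
We call a probability measure \emph{regular} if its density is the restriction of $e^{-V}$ to a convex body, where $V$ is smooth and convex on $\RR^n$. The next inequality is due to Letwin~\cite{Let26}; for $M=\Id$ see also Chen and Klartag~\cite{CK26}. As these works are recent, we include a proof along their lines.

\begin{proposition}\label{prop:letwin}
If $Y$ is regular and isotropic and $M$ is a symmetric matrix, then $\Var\ip{MY}{Y}\le8\tr M^2$. Consequently the matrices $T_k=\EE[Y_k\,YY^\top]$ satisfy
\begin{equation}\label{eq:third}
\sum_{k=1}^nT_k^2\preceq8\,\Id .
\end{equation}
\end{proposition}

\begin{proof}
Let $Z$ be regular and centered, with potential $V$ and covariance $\Sigma$. There is a smooth convex function $\psi$ on $\RR^n$ such that $\nu=e^{-\psi}\dd x$ is a probability measure and $\nabla\psi$ transports $\nu$ to the law of $Z$. Its Hessian $H=(\psi_{ij})$ is positive definite and bounded; see~\cite{BB13} and \cite[Theorem~1]{Kla14}. Integration by parts gives, for smooth $g$,
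\begin{equation}\label{eq:stein}
\EE\,Z_ig(Z)=\int\sum_j\psi_{ij}\,(\partial_jg)(\nabla\psi)\dd\nu .
\end{equation}
In particular $\int H\dd\nu=\Sigma$. We first show that
\begin{equation}\label{eq:H2}
\int\tr H^2\dd\nu\le2\tr\Sigma^2 .
\end{equation}

Write $H^{-1}=(\psi^{ab})$ and sum over repeated indices in this paragraph. The transport equation is $\log\det H=V(\nabla\psi)-\psi$. Differentiating it once shows that
\[
\mathcal Lg:=e^{\psi}\partial_a(e^{-\psi}\psi^{ab}g_b)=\psi^{ab}g_{ab}-V_b(\nabla\psi)g_b .
\]
Differentiating it twice gives
\[
\mathcal LH=-H+H\,\nabla^2V(\nabla\psi)\,H+Q,\qquad Q_{ij}=\psi^{ac}\psi^{be}\psi_{abi}\psi_{cej}.
\]
Put $\mathcal D=\psi^{ab}\psi_{aij}\psi_{bij}$. At a given point, in an orthonormal eigenbasis of $H$ with eigenvalues $h_i$, the inequality $h_i/h_j+h_j/h_i\ge2$ yields
\[
\tr(HQ)=\sum_{a,i,j}\frac{h_i}{h_ah_j}\psi_{aij}^2\ \ge\ \sum_{a,i,j}\frac{\psi_{aij}^2}{h_a}=\mathcal D.
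\]
Since $V$ is convex, it follows that
\begin{equation}\label{eq:bochner}
\tfrac12\mathcal L\tr H^2=\tr(H\mathcal LH)+\mathcal D\ge2\mathcal D-\tr H^2 .
\end{equation}

We integrate this inequality with a cutoff. The function $\mathcal L\psi=n-\ip{\nabla V(\nabla\psi)}{\nabla\psi}$ is bounded. Testing it against $(m-\psi)_+$ shows that $\int_{\{\psi<m\}}\ip{H^{-1}\nabla\psi}{\nabla\psi}\dd\nu=O(m)$ as $m\to\infty$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_m=\chi(\psi/m)$. Then $\int|\mathcal L\chi_m|\dd\nu=O(1/m)$. Since $H$ is bounded,
\[
\int\chi_m\,\mathcal L\tr H^2\dd\nu=\int\tr H^2\,\mathcal L\chi_m\dd\nu\longrightarrow0 .
\]
By~\eqref{eq:bochner} and Fatou's lemma, $2\int\mathcal D\dd\nu\le\int\tr H^2\dd\nu$. On the other hand, the Brascamp--Lieb inequality $\Var_\nu g\le\int\ip{H^{-1}\nabla g}{\nabla g}\dd\nu$ of~\cite{BL76}, summed over the entries of $H$, gives $\int\tr H^2\dd\nu-\tr\Sigma^2\le\int\mathcal D\dd\nu$. These two bounds prove~\eqref{eq:H2}.

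Next we use an inequality of Barthe and Klartag~\cite{BK20}. If $Z$ is log-concave, $F$ and its partial derivatives are square integrable, and $\EE\nabla F(Z)=0$, then
\[
\Var F(Z)\le\sum_i\|\partial_iF\|_{-1}^2,\qquad \|w\|_{-1}:=\sup\{\EE\,w(Z)g(Z):\EE|\nabla g(Z)|^2\le1\}.
\]
We may assume that $M$ is diagonal and invertible. Take $Z=|M|^{1/2}Y$ and $F(z)=\sum_i\operatorname{sign}(M_{ii})z_i^2$. Then $F(Z)=\ip{MY}Y$, $\Sigma=|M|$ and $\partial_iF=\pm2z_i$. By~\eqref{eq:stein}, the Cauchy--Schwarz inequality and~\eqref{eq:H2},
\[
\Var F(Z)\le4\int\tr H^2\dd\nu\le8\tr M^2 .
\]

Finally, for a unit vector $v$ let $M=\EE[\ip Yv\,YY^\top]$. Then $\tr M^2=\EE[\ip Yv\ip{MY}Y]\le(8\tr M^2)^{1/2}$. By the symmetry of the third moment tensor, $\sum_k|T_kv|^2=\tr M^2\le8$.
\end{proof}

\section{Polystar approximation}\label{sec:approx}

The main results of this section are Theorems~\ref{thm:gauss} and~\ref{thm:main}. We write $X$ as a stochastic integral, split the integrand into a bounded part and a small part, and apply a univariate polynomial to the integral of the bounded part.

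For a random $n\times n$ matrix $x$ and $1\le q<\infty$ we use the norm
\[
\|x\|_q:=\bigl(\EE\tr(xx^*)^{q/2}\bigr)^{1/q},
\]
which is the Schatten norm when $x$ is deterministic. These norms satisfy H\"older's inequality for the pairing $\EE\tr(xy^*)$, are monotone on positive semidefinite matrices, and form a complex interpolation scale~\cite{PX03}.

\subsection{Stochastic localization}
Let $\mu$ be regular and centered, with covariance at most $\Id$, and let $W$ be a standard Brownian motion in $\RR^n$. Eldan's process \cite[Section~2]{Eld13} is an adapted family of probability measures
\[
\mu_t(\mathrm dz)\ \propto\ \exp\Bigl(\ip{\xi_t}z-\tfrac12\ip{B_tz}z\Bigr)\mu(\mathrm dz),\qquad t\ge0,
\]
with $\xi_0=0$ and $B_0=0$. Its means $a_t$ and its covariances $A_t\succ0$ satisfy
\begin{equation}\label{eq:sl}
\begin{gathered}
\mathrm dB_t=A_t^{-1}\dd t,\qquad \mathrm da_t=A_t^{1/2}\dd W_t,\\
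\mathrm dA_t=\sum_kA_t^{1/2}T_{k,t}A_t^{1/2}\dd W_{k,t}-A_t\dd t .
\end{gathered}
\end{equation}
Here $T_{k,t}$ are the third moment matrices of the image of $\mu_t$ under $z\mapsto A_t^{-1/2}(z-a_t)$. This image is regular and isotropic, so the $T_{k,t}$ satisfy~\eqref{eq:third}. The measures $\mu_t$ form a martingale and $\EE A_t=e^{-t}A_0\to0$. Hence
\begin{equation}\label{eq:rep}
X:=a_\infty=\int_0^\infty A_t^{1/2}\dd W_t\quad\text{has law }\mu .
\end{equation}

The following estimate has two features that we need: the weight $b$ is arbitrary, and the constant is linear in $r$.

\begin{proposition}\label{prop:moments}
For every integer $r\ge2$, every deterministic matrix $b\succeq0$ and every $t\ge0$,
\[
\|bA_tb\|_r\le e^5\,r\,e^{-t}\,\|b^2\|_r .
\]
\end{proposition}

\begin{proof}
By continuity we may assume $b\succ0$. For small times we adapt the trace computation of~\cite{Eld13}. Put $M_t=bA_tb$. The matrix $U=M_t^{-1/2}bA_t^{1/2}$ is orthogonal, so the symmetric matrices $\widetilde T_k=UT_{k,t}U^\top$ satisfy~\eqref{eq:third}. By~\eqref{eq:sl},
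\[
\mathrm dM_t=\sum_kM_t^{1/2}\widetilde T_kM_t^{1/2}\dd W_{k,t}-M_t\dd t .
\]
It\^o's formula shows that the drift of $\tr M_t^r$ is
\[
-r\tr M_t^r+\frac r2\sum_k\sum_{j=1}^{r-1}\tr\bigl(M_t^j\widetilde T_kM_t^{r-j}\widetilde T_k\bigr).
\]
Diagonalizing $M_t$ and using $\alpha^j\beta^{r-j}\le\frac jr\alpha^r+\frac{r-j}r\beta^r$, we bound each trace in the double sum by $\tr(M_t^r\widetilde T_k^2)$. Thus the drift is at most $4r^2\tr M_t^r$. The martingale part has bounded coefficients because $\mu$ has compact support. Gr\"onwall's inequality and $A_0\preceq\Id$ give $\|M_t\|_r\le e^{4rt}\|b^2\|_r$. With $t_0=1/r$, we obtain
\begin{equation}\label{eq:short}
\|M_t\|_r\le e^4\|b^2\|_r\qquad(0\le t\le t_0),
\end{equation}
which implies the claim on this interval.

For later times we use the convexity accumulated up to time $t_0$. The Brascamp--Lieb inequality for $\mu_t$ gives $A_t\preceq B_t^{-1}$. Hence $B_t'=A_t^{-1}\succeq B_t$, so $e^{-t}B_t$ is nondecreasing. Since matrix inversion is operator convex, for $t\ge t_0$ we get
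\[
A_t\preceq e^{t_0-t}B_{t_0}^{-1}=e^{t_0-t}\Bigl(\int_0^{t_0}A_s^{-1}\dd s\Bigr)^{-1}\preceq\frac{e^{t_0-t}}{t_0^2}\int_0^{t_0}A_s\dd s .
\]
Multiply by $b$ on both sides and take norms. The triangle inequality and~\eqref{eq:short} give $\|M_t\|_r\le e^{t_0-t}\,t_0^{-1}e^4\|b^2\|_r$, as required.
\end{proof}

\subsection{Gaussian decomposition of log-concave vectors}
Discarding the large eigenvalues of $A_t$ produces an error which is small for most directions. For uniform approximation on the sphere we need all directions. We therefore choose the truncation by duality. The factorization in the proof is of the kind used for noncommutative Khintchine inequalities and conditional $L_p$ spaces~\cite{Pis09,JP10}.

\begin{lemma}\label{lem:split}
Let $r>1$, and let $x$ be a real random matrix such that $\|bx\|_{2r}\le\kappa\|b\|_{2r}$ for all deterministic $b\succeq0$. If $\Lambda,\delta>0$ satisfy $\Lambda^{1-1/r}\delta^{1/r}\ge\kappa$, then $x=x'+x''$ on the same probability space, where
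\[
x'x'^\top\preceq\Lambda^2\Id\quad\text{almost surely},\qquad \EE\,x''x''^\top\preceq\delta^2\Id .
\]
\end{lemma}

\begin{proof}
We work in the Hilbert space of real random matrices with norm $\|\cdot\|_2$. The two displayed conditions define closed, bounded, convex sets $\mathcal C'$ and $\mathcal C''$. Both are weakly compact, and so is their sum. By the separation theorem, it suffices to show for each $y\ne0$ that $\EE\tr(xy^\top)$ is at most the sum of their support functions at $y$.

The support function of $\mathcal C'$ at $y$ equals $\Lambda\|y\|_1$. Put $b=(\EE\,yy^\top)^{1/2}$. The range of $y$ is almost surely contained in that of $b$, and we take all powers of $b$ on its range. The matrix $\delta b^{-1}y$ belongs to $\mathcal C''$, so the support function of $\mathcal C''$ at $y$ is at least $\delta\tr b$.

Consider the analytic function $F(z)=b^{-z/2}y$. For real $s$ we have $\|F(is)\|_1=\|y\|_1$ and $\|F(1+is)\|_2=(\tr b)^{1/2}$. Let $q$ be the exponent conjugate to $2r$, so that $\frac1q=(1-\frac1r)+\frac1r\cdot\frac12$. Interpolation at $z=1/r$ gives
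\[
\|b^{-1/(2r)}y\|_q\le\|y\|_1^{1-1/r}(\tr b)^{1/(2r)} .
\]
The hypothesis gives $\|b^{1/(2r)}x\|_{2r}\le\kappa(\tr b)^{1/(2r)}$. By H\"older's inequality,
\[
\EE\tr(xy^\top)\le\kappa\,\|y\|_1^{1-1/r}(\tr b)^{1/r}\le(\Lambda\|y\|_1)^{1-1/r}(\delta\tr b)^{1/r}\le\Lambda\|y\|_1+\delta\tr b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Suppose first that $X$ is regular, and represent it by~\eqref{eq:rep}. Regard $x_t=e^{t/2}A_t^{1/2}$ as a single random matrix with respect to the probability measure $\PP\otimes e^{-t}\dd t$ and the $\sigma$-algebra of progressively measurable sets. By Proposition~\ref{prop:moments}, it satisfies the hypothesis of Lemma~\ref{lem:split} with $\kappa=(e^5r)^{1/2}$. For $r=1+\lceil\log(1/\delta)\rceil$ we have
\[
\kappa\,(\kappa/\delta)^{1/(r-1)}\le C_0\sqrt{\log(1/\delta)}=\Lambda
\]
if $C_0$ is large enough. The lemma therefore provides progressively measurable processes with $x_t=x_t'+x_t''$. Define
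\[
S=\int_0^\infty e^{-t/2}x_t'\dd W_t,\qquad R=\int_0^\infty e^{-t/2}x_t''\dd W_t .
\]
Then $X=S+R$, and It\^o's isometry gives $\EE\,RR^\top\preceq\delta^2\Id$.

We complete $S$ to Gaussian vectors by a standard device, also used in~\cite{EL14}. Let $\widetilde W$ be an independent Brownian motion and put
\[
\Lambda G_{1,2}=S\pm\int_0^\infty e^{-t/2}\bigl(\Lambda^2\Id-x_t'x_t'^\top\bigr)^{1/2}\dd\widetilde W_t .
\]
Each right-hand side is the limit of a continuous martingale with deterministic quadratic variation $\Lambda^2(1-e^{-t})\Id$. By L\'evy's theorem $G_1$ and $G_2$ are standard Gaussian, and $S=\Lambda(G_1+G_2)/2$.

A general $X$ is a limit in law of regular centered vectors with covariance at most $\Id$: add a small Gaussian, condition on a large ball, recenter and shrink slightly. The laws of the corresponding triples $(X,G_1,G_2)$ are tight. By Fatou's lemma any weak limit has the required property.

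For optimality, let $X+1$ be a standard exponential variable, and suppose that the decomposition holds with some $\Lambda$. For small $\delta$ and $s=\frac12\log(1/\delta)\ge1$,
\[
\delta/e=\PP(X>2s)\le\PP(X-R>s)+\PP(R>s)\le2e^{-s^2/(2\Lambda^2)}+\delta^2 .
\]
This forces $\Lambda^2\ge c\log(1/\delta)$.
\end{proof}

\subsection{Constructing polystar approximations}
Given $\Omega\ge2$, we fix the parameters
\begin{equation}\label{eq:param}
\delta=\Omega^{-3},\qquad\Lambda=C_0\sqrt{\log(1/\delta)},\qquad d=2\lceil3\Omega^2\Lambda^2\rceil,\qquad m_d=\Lambda^d(d-1)!! .
\end{equation}
Since $(d/2)!\ge(d/2e)^{d/2}$ and $\Lambda\ge1$, they satisfy
\begin{equation}\label{eq:tail}
\frac{2\Omega^{d+1}m_d}{d!}=2\Omega\,\frac{(\Omega^2\Lambda^2/2)^{d/2}}{(d/2)!}\le2\Omega\Bigl(\frac e6\Bigr)^{3\Omega^2}\le\frac1\Omega .
\end{equation}
Let $X$ be uniform in a normalized convex body, and let $S=\Lambda(G_1+G_2)/2$ be given by Theorem~\ref{thm:gauss}. The binary form $\frac12(\alpha^d+\beta^d)-(\frac{\alpha+\beta}2)^d$ is nonnegative, hence a sum of squares. Substitute $\alpha=\Lambda\ip{G_1}\theta$ and $\beta=\Lambda\ip{G_2}\theta$ and take expectations. The cone of sums of squares is closed and convex, so
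\begin{equation}\label{eq:sos}
m_d|\theta|^d-\EE\ip S\theta^d\quad\text{is a sum of squares in }\RR[\theta].
\end{equation}

For a smooth function $g$ on $\RR$, define the univariate polynomial
\[
u_g(s):=\sum_{j<d}\frac{g^{(j)}(0)}{j!}s^j+\frac{\Omega^{d+1}}{d!}s^d .
\]

\begin{lemma}\label{lem:filter}
Suppose that $\|g^{(j)}\|_\infty\le\Omega^{j+1}$ for all $j\ge0$. Then $u_g\ge g$, and for all $s,t\in\RR$,
\begin{equation}\label{eq:pointwise}
|u_g(s)-g(t)|\le\frac{2\Omega^{d+1}}{d!}s^d+\frac{\Omega^2}2\Bigl(\delta+\frac{(s-t)^2}\delta\Bigr).
\end{equation}
Moreover $|\EE\,u_g(\ip S\theta)-\EE\,g(\ip X\theta)|\le2/\Omega$ for every $\theta\in S^{n-1}$.
\end{lemma}

\begin{proof}
Since $d$ is even, Taylor's theorem gives $0\le u_g(s)-g(s)\le2\Omega^{d+1}s^d/d!$. Together with $|g(s)-g(t)|\le\Omega^2|s-t|$ this proves~\eqref{eq:pointwise}. Now put $s=\ip S\theta$ and $t=\ip X\theta$ and take expectations. The first term contributes at most $1/\Omega$, by~\eqref{eq:tail} and~\eqref{eq:sos}. The second contributes at most $\Omega^2\delta=1/\Omega$, because $\EE\ip R\theta^2\le\delta^2$.
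\end{proof}

We apply the lemma to the Jackson kernel $J(t)=\Omega J_1(\Omega t)$, where $J_1$ is the probability density proportional to $(\sin(t/4)/t)^4$. The Fourier transform of $J$ is bounded by $1$ and vanishes outside $[-\Omega,\Omega]$, so $\|J^{(j)}\|_\infty\le\Omega^{j+1}$. Also $\int|t|J(t)\dd t\le C/\Omega$, and hence~\eqref{eq:lip} gives
\begin{equation}\label{eq:jackson}
|\EE\,J(\ip X\theta)-f_\theta(0)|\le C/\Omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement is invariant under dilations, so we may assume that $K$ is normalized. Define
\[
P(\theta):=\EE\,u_J(\ip S\theta).
\]
This is an even polynomial of degree at most $d$. The univariate polynomial $u_J\ge J\ge0$ is a sum of squares, and therefore so is $P$. Lemma~\ref{lem:filter} and~\eqref{eq:jackson} give $|P(\theta)-f_\theta(0)|\le C/\Omega$ on the sphere, while $f_\theta(0)\ge c$ by~\eqref{eq:onedim}.

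Choose $\Omega=C_1/\varepsilon$ with a large absolute constant $C_1$. Then $|P(\theta)/f_\theta(0)-1|\le\varepsilon$, and~\eqref{eq:param} gives $d\le C\varepsilon^{-2}\log(1/\varepsilon)$. The body $L$ with $\rho_L=\vol(K)P$ has all three properties.
\end{proof}

\subsection{Lower bounds for polystar approximations}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) On the circle $\theta=(\cos\alpha,\sin\alpha,0,\dots,0)$, the function $\rho_{IK}$ is a constant multiple of $F(\alpha)=1/\max(|\cos\alpha|,|\sin\alpha|)$. Let $T$ be a trigonometric polynomial of degree at most $d$ and put $\eta=\|F-T\|_\infty$. We must show that $\eta\ge c/d$, and we may assume $\eta\le1/d$. Since $F$ is Lipschitz, the second differences of $T$ with step $1/d$ are bounded by $C/d$. The Bernstein--Stechkin inequality \cite[Chapter~4]{Tim63} bounds $\|T''\|_\infty$ by $Cd^2$ times the supremum of these differences, so $\|T''\|_\infty\le Cd$. The function $F$ has a corner at $\pi/4$. Comparing second differences there with a small step $s$ gives $cs\le4\eta+Cds^2$. The claim follows by taking for $s$ a small multiple of $1/d$.

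\smallskip
(2) Let $\mathcal F$ be the set of even probability densities $f=f(0)e^{-V}$ on $\RR$ with variance in $(\frac12,2)$, where $V$ is convex and grows at most linearly. We find two members of $\mathcal F$ with the same moments and different values at zero, and then pass to bodies of revolution.

The density $f_0(t)=\frac12\operatorname{sech}(\pi t/2)$ has variance $1$ and satisfies $-(\log f_0)''\ge ce^{-\pi|t|}$. Let $h$ be smooth and even, with $\int h=0$ and $|h^{(j)}(t)|\le e^{-5|t|}$ for $j\le2$. Then $h/f_0$ and its first two derivatives are bounded by $Ce^{-\pi|t|}$. Hence $f_0+ch\in\mathcal F$ for a small absolute constant $c$. In particular, an even polynomial which integrates to zero against every member of $\mathcal F$ is constant, and hence zero. Thus the vectors of even moments of order at most $d$ of members of $\mathcal F$ span $\RR^{\lfloor d/2\rfloor+1}$.

Put $\omega=8\log(2d)$, and define an even function $h$ by its Fourier transform
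\[
\widehat h(\xi)=\tanh(\xi/8)^{2d}\,e^{-\xi^2/\omega^2}.
\]
All moments of $h$ of order at most $d$ vanish. On the strip $|\operatorname{Im}\xi|\le5$ we have $|\tanh(\xi/8)|\le1$, so shifting the contour of integration gives $|h^{(j)}(t)|\le C\omega^3e^{-5|t|}$ for $j\le2$. On the real line $\widehat h\ge0$, and $\tanh(\xi/8)^{2d}\ge\frac12$ for $\xi\ge\omega$. Therefore $h(0)\ge c\omega$. It follows that $f_1=f_0+c\omega^{-3}h$ belongs to $\mathcal F$ and that
\begin{equation}\label{eq:twins}
\int t^jf_1=\int t^jf_0\quad(j\le d),\qquad f_1(0)-f_0(0)\ge c/\log^2d .
\end{equation}

For $f\in\mathcal F$ consider the origin-symmetric convex body
\[
K_n(f)=\bigl\{(t,y)\in\RR\times\RR^{n-1}:\ |y|\le\sqrt n\,(1-V(t)/n)\bigr\},
\]
and let $X$ be uniform in it. The density of $X_1$ is proportional to $(1-V/n)_+^{n-1}\le e^{-V/2}$. It converges to $f$ pointwise and with all its moments. The other coordinates have variance tending to $1$, so $K_n(f)$ is well-rounded for large $n$. The variable $Z=\sqrt n/|X|$ tends to $1$ in probability. Each of its moments stays bounded as $n\to\infty$: if $|X_1|\ge\sqrt n$ then $Z\le1$, and otherwise $y$ is conditionally uniform in a ball of radius at least $\sqrt n/2$. Consequently
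\begin{equation}\label{eq:momconv}
\EE\,Z^{j+1}X_1^j\longrightarrow\int t^jf\qquad\text{for each }j .
\end{equation}

The function $\rho_{IK}$ is a multiple of the spherical Radon transform of $\rho_K^{n-1}$. By the Funk--Hecke formula, there is an even polynomial $w$ of degree at most $d$, depending only on $n$ and the $\lambda_j$, such that
\[
P(\theta)=\int_{S^{n-1}}w(\ip v\theta)\rho_K(v)^{n-1}\dd v=(n-1)\int_K\frac1{|x|}\,w\Bigl(\frac{\ip x\theta}{|x|}\Bigr)\dd x .
\]
Thus $P(e_1)/\vol K=\EE[Z\,q_n(ZX_1)]$ for an even polynomial $q_n$ of degree at most $d$ which does not depend on $K$.

Suppose that, for infinitely many $n$, some multipliers give relative error at most $\eta$ on all well-rounded symmetric convex bodies. Apply this to $K_n(f)$ for finitely many $f$ whose moment vectors form a basis. By~\eqref{eq:momconv}, the coefficients of $q_n$ stay bounded. Any limit $q$ of a subsequence satisfies $|\int qf-f(0)|\le\eta f(0)$ for all $f\in\mathcal F$. Now~\eqref{eq:twins} gives $\eta\ge c/\log^2d$, which proves the claim.

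\smallskip
(3) Define $L$ by $\rho_L(v)^{n-1}=1+(1-n|v_1|)_+$. Its radial function has the stated range, and its Lipschitz constant is at most $n/(n-1)\le2$. Up to a constant factor, $\rho_{IL}=1+g$, where $g(\theta)\in[0,1]$ is the mean of $(1-n|v_1|)_+$ over $S^{n-1}\cap\theta^\perp$. We have $g(e_1)=1$. If $\theta$ makes an angle $\alpha$ with $e_1$, then $v_1$ has density at most $C\sqrt n/\sin\alpha$ on this subsphere, so $g(\theta)\le C/(\sqrt n\sin\alpha)$. In particular $g\le\frac14$ at an angle of order $1/\sqrt n$. A polynomial approximating $1+g$ with relative error $\frac1{10}$ is therefore bounded by $2.2$, and it changes by at least $0.4$ along an arc of length $C/\sqrt n$. Bernstein's inequality on the great circle containing this arc gives $\deg P\ge c\sqrt n$.
\end{proof}

\section{Computation of polystar approximations via semidefinite programming}\label{sec:comp}

In this section we have access to $K$ only through independent uniform points $x_1,\dots,x_N$. We would like to move each $x_i$ to a point $S_i$ as in Theorem~\ref{thm:gauss}. The conditions on these points are nonlinear, so we replace evaluation at $S_i$ by a linear functional $\ell_i$ on $\RR[y]_{\le d}$, where $y=(y_1,\dots,y_n)$. Relaxations with certified moment bounds are familiar from robust statistics~\cite{KSS18}. Nothing is lost here, because~\eqref{eq:pointwise} is an inequality in one variable.

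We use the parameters~\eqref{eq:param} with $\Omega=C_1/\varepsilon$ and take $N=\lceil(n/\varepsilon)^{C_2d}\rceil$, where $C_1$ and then $C_2$ are sufficiently large absolute constants.

\begin{algorithm}[ht]
\caption{Compute a polyradial approximation of $IK$ from samples}\label{alg:sdp}
\raggedright
\textsc{Input:} independent uniform points $x_1,\dots,x_N$ of a normalized convex body $K$.\\
\textsc{Output:} a polynomial $P$ of degree at most $d$ approximating $\rho_{IK}/\vol K$.
\begin{algorithmic}[1]
\State Find linear functionals $\ell_1,\dots,\ell_N$ on $\RR[y]_{\le d}$ such that
\Statex \quad(a) $\ell_i(1)=1$, and $\ell_i(q^2)\ge0$ whenever $\deg q\le d/2$;
\Statex \quad(b) $\frac1N\sum_i\ell_i\bigl((y-x_i)(y-x_i)^\top\bigr)\preceq2\delta^2\Id$;
\Statex \quad(c) $2m_d|\theta|^d-\frac1N\sum_i\ell_i\bigl(\ip y\theta^d\bigr)$ is a sum of squares in $\RR[\theta]$.
\State \Return $P(\theta)\gets\frac1N\sum_i\ell_i\bigl(u_J(\ip y\theta)\bigr)$
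\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Conditions (a)--(c) form a semidefinite program with $N+2$ blocks of size at most $\binom{n+d}d$. Its size is therefore $(n/\varepsilon)^{O(d)}$.

\emph{Feasibility.} Extend the sample to independent copies $(x_i,S_i)$ of $(X,S)$, put $R_i=x_i-S_i$, and let $\ell_i$ be evaluation at $S_i$. Then (a) holds. By~\eqref{eq:onedim} we have $\EE|X|^4\le Cn^2$, so $\EE|R|^4\le Cn^2\Lambda^4$. Also $\EE|S|^{2d}\le\Lambda^{2d}(n+2d)^d$. By Chebyshev's inequality and the choice of $N$, with probability at least $19/20$ we have, in the Frobenius norm,
\[
\Bigl\|\frac1N\sum_iR_iR_i^\top-\EE\,RR^\top\Bigr\|\le\delta^2,\qquad\Bigl\|\frac1N\sum_iS_i^{\otimes d}-\EE\,S^{\otimes d}\Bigr\|\le1 .
\]
The first bound gives (b). Let $E$ be the tensor inside the second norm. Viewed as a symmetric operator on $(\RR^n)^{\otimes d/2}$, it has operator norm at most $1\le m_d$. Hence $m_d|\theta|^d-\ip E{\theta^{\otimes d}}$ is a sum of squares. Adding~\eqref{eq:sos} gives (c).

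\emph{Accuracy.} Let $(\ell_i)$ be any feasible point and fix $\theta\in S^{n-1}$. With $t=\ip{x_i}\theta$, inequality~\eqref{eq:pointwise} for $g=J$ says that two polynomials of degree at most $d$ in the single variable $s$ are nonnegative. They are sums of squares, and they remain so after the substitution $s=\ip y\theta$. By (a), the functional $\ell_i$ is nonnegative on both. Averaging over $i$ and using (b), (c) and~\eqref{eq:tail}, we obtain
\[
\Bigl|P(\theta)-\frac1N\sum_iJ(\ip{x_i}\theta)\Bigr|\le\frac2\Omega+\frac32\Omega^2\delta\le\frac4\Omega .
\]
The kernel $J$ is $\Omega^2$-Lipschitz and $\EE|X|^2\le n$. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT91} give
\[
\EE\sup_{\theta\in S^{n-1}}\Bigl|\frac1N\sum_iJ(\ip{x_i}\theta)-\EE\,J(\ip X\theta)\Bigr|\le4\Omega^2\sqrt{n/N}.
\]
By Markov's inequality, this supremum is at most $1/\Omega$ with probability at least $19/20$. On that event, \eqref{eq:jackson} shows that $|P(\theta)-f_\theta(0)|\le C/\Omega$ for every feasible point and every $\theta$. Since $f_\theta(0)\ge c$, a large enough $C_1$ gives the result.
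\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Largest central slices}
If $P$ is the polynomial of Theorem~\ref{thm:sdp} and $\theta^*$ maximizes it on the sphere, then
\[
\vol_{n-1}(K\cap\theta^{*\perp})\ge\frac{1-\varepsilon}{1+\varepsilon}\max_{\theta\in S^{n-1}}\vol_{n-1}(K\cap\theta^\perp).
\]
The reduction of the largest slice problem to polynomial optimization proposed in~\cite{MMV} can thus be carried out, for well-rounded convex bodies, in a degree which does not depend on $n$. We do not analyze the cost of the subsequent maximization.

\begin{example}
The elliptope $\mathcal E_k$ is the set of positive semidefinite $k\times k$ matrices with unit diagonal. We view it in $\RR^{\binom k2}$ through its off-diagonal entries. The case $k=3$ is one of the numerical examples of~\cite{MMV}. The body $\mathcal E_k$ is invariant under permutations of the indices and under the maps $x_{ij}\mapsto\sigma_i\sigma_jx_{ij}$ with $\sigma_i=\pm1$. Its centroid is therefore the origin and its covariance is a multiple of the identity. By Theorem~\ref{thm:main}, a single degree $O(\varepsilon^{-2}\log\frac1\varepsilon)$ suffices for all the intersection bodies $I\mathcal E_k$, $k\ge3$.
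\end{example}

\subsection{Maximal slices}
The slicing problem allows arbitrary affine hyperplanes. The corresponding starbody is the \emph{cross-section body} $CK$, with radial function $\rho_{CK}(\theta)=\max_t\vol_{n-1}(K\cap(\theta^\perp+t\theta))$.

\begin{corollary}
If $K$ is a well-rounded convex body and $0<\varepsilon\le\frac12$, then there is a polyradial body $L$ of degree $O(\varepsilon^{-8})$, with an absolute implied constant, such that $|\rho_L/\rho_{CK}-1|\le\varepsilon$.
\end{corollary}

\begin{proof}
We may assume that $K$ is normalized and that $\varepsilon$ is small. Put $m(\theta)=\max f_\theta\ge c$. It suffices to approximate $m$ up to an additive error $O(\varepsilon)$. By~\eqref{eq:onedim}, a maximizer $t^*$ of $f_\theta$ satisfies $|t^*|\le C$, and there is a point at distance at least $c$ from $t^*$ where $f_\theta\ge c$. By log-concavity, $f_\theta\ge(1-C\varepsilon)m(\theta)$ on an interval of length $3\varepsilon$ with endpoint $t^*$. This interval contains a point of $\varepsilon\mathbb Z$ at distance at least $\varepsilon$ from both of its ends.

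Take $\Omega=\varepsilon^{-2}$, so that $J$ has mass $O(\varepsilon)$ outside $[-\varepsilon,\varepsilon]$. Then
\[
m(\theta)=\max_{\tau\in\varepsilon\mathbb Z,\ |\tau|\le C}\EE\,J(\ip X\theta-\tau)+O(\varepsilon).
\]
There are $M=O(1/\varepsilon)$ expectations on the right. By Lemma~\ref{lem:filter}, each is within $2\varepsilon^2$ of a polynomial of degree $O(\varepsilon^{-4}\log\frac1\varepsilon)$. The maximum function on $[-C,C]^M$ is $1$-Lipschitz in each variable. Applying a positive Jackson operator in each variable, with accuracy $\varepsilon/M$, approximates it within $\varepsilon$ by a polynomial of total degree $O(M^2/\varepsilon)=O(\varepsilon^{-3})$. Composing the two approximations finishes the proof.
\end{proof}

\end{document}
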